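\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}

\title{The Price of Convexity in Low-Rank Matrix Recovery without Positivity}
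\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive semidefinite matrices of large rank $r$ can be recovered by a semidefinite program from essentially as few linear measurements as injectivity requires. We prove that without positivity no choice of measurements achieves this for trace norm minimization, or for any other unitarily invariant convex objective. For $N\times n$ matrices with $1\ll r\ll n\ll N$ we determine the optimal number of measurements. It is $(4+o(1))rN$, twice the number that suffices for injectivity, and it is attained by Gaussian measurements. For square and for Hermitian matrices at least $4.74\,rn$ measurements are necessary, whereas $4rn$ suffice for injectivity.
\end{abstract}

\tableofcontents

\section{Introduction and Main Result}
In low-rank matrix recovery one wants to determine an $N\times n$ matrix of rank at most $r$ from the values of $m\ll Nn$ linear functionals.

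For real matrices, $m=2r(N+n-2r)$ generic functionals distinguish any two matrices of rank at most $r$ \cite{enp,xu}. For Hermitian $n\times n$ matrices the corresponding number is $4r(n-r)$, and for topological reasons this is optimal to leading order, even if only positive semidefinite matrices have to be distinguished \cite{hmw,kvw}. These results concern injectivity alone. The standard way to actually find the matrix is to minimize the trace norm (nuclear norm) among all matrices that fit the data \cite{rfp}, and one would like to know how many additional measurements this convex relaxation costs.

For positive semidefinite matrices it costs almost nothing. Building on the null spaces found in \cite{chen}, Kech \cite{kech} wrote down $4r(n-r)+n-2r$ functionals from which a semidefinite program recovers every positive semidefinite matrix of rank at most $r$. For $1\ll r\ll n$ the additional $n-2r$ functionals are a vanishing fraction of the total. This raises the question whether positivity is needed for such a result, or whether well-designed measurements bring trace norm minimization down to the injectivity threshold in general.

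Without positivity, the known constants come from random measurements. With Gaussian measurements $m=\mathcal{O}(r(N+n))$ suffices \cite{cp}. More precisely, about $4r(\sqrt N+\sqrt n)^2$ of them recover all matrices of rank at most $r$ \cite{oh,kkrt}, and the phase transition for one fixed matrix is known \cite{oh,crpw,dgm,almt}. This says nothing about other measurements. To our knowledge, the lower bounds that apply to all measurements either come from injectivity or have unspecified constants \cite{ck,hpv}. For sparse vectors such bounds do separate $\ell_1$-minimization from injectivity, because the two differ by a logarithmic factor \cite{ln,fpru}. For matrices the orders of magnitude agree, so the constants decide.

We show that positivity is needed.
\begin{theorem}\label{thm0}
Let $n\le N$, $r\to\infty$ and $r/n\to0$. Suppose that trace norm minimization recovers every real $N\times n$ matrix of rank at most $r$ from some collection of $m$ linear functionals. Then
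\begin{align*}
m\ge(4-o(1))\,rN,
\end{align*}
and the constant $4$ is optimal if $N/n\to\infty$. For square matrices, and likewise for Hermitian matrices,
\begin{align*}
m\ge\Big(\big(1+\tfrac{3\pi}{8}\big)^2-o(1)\Big)rn=(4.744\ldots-o(1))\,rn.
\end{align*}
\end{theorem}
Section \ref{sec:all} contains the precise statements, which cover complex matrices and all aspect ratios. Three points deserve emphasis.
\begin{enumerate}
\item Nothing is assumed about the measurements, and only exact recovery from noiseless data is required. Algebraic constructions such as those of \cite{chen,kech} are covered, however badly conditioned they are.
\item For every aspect ratio the bound exceeds the injectivity threshold by a factor of at least $1.18$. The same holds for every unitarily invariant convex objective in place of the trace norm.
\item For $N/n\to\infty$ the factor is exactly $2$, and no design is asymptotically better than Gaussian measurements. Section \ref{sec:random} proves the same optimality for the recovery of a single random matrix.
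\end{enumerate}
We do not determine the optimal constant for square matrices. It lies between $4.744$ and $16$.

The proof constructs, for a given measurement, a matrix of rank $r$ that is not recovered. Its row space is random. On the matrices with this row space, every measurement turns out to have many singular values that are at least as small as the smallest ones of a Gaussian measurement. This resembles the Alon--Boppana theorem and its relatives \cite{nilli,ls,st}. We derive it from the leave-one-out method of random matrix theory \cite{bs}. A random combination of the corresponding singular vectors is almost a partial isometry, and the matrix of least Frobenius norm with the same data has smaller trace norm. For square matrices this gives just $4rn$. To go further we bound the trace norm of a general Gaussian matrix, using the master equation of \cite{ht05} and the insight of \cite{bbvh} that its error is controlled by the norm of the covariance.

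\section{Preliminaries}\label{sec:pre}
Throughout, $\F\in\{\R,\CC\}$, $d:=\dim_\R\F$ and $n\le N$. We write $H(n)$ for the Hermitian $n\times n$ matrices and $\mathcal V$ for either $\F^{N\times n}$ or $H(n)$. These are regarded as real Euclidean spaces with $\langle X,Y\rangle=\operatorname{Re}\tr(X^*Y)$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$, and $\|X\|_1$, $\|X\|_2$, $\|X\|$ are its trace, Frobenius and operator norm. The orthogonal projection onto a real subspace $L$ is $P_L$, and $A^t$ is the adjoint of a real-linear map $A$. A Gaussian matrix is a centered Gaussian vector $Y$ in $\F^{N\times n}$, with arbitrary covariance operator $\Cov(Y)$.

As in \cite{kech}, an \emph{$m$-measurement} is a real-linear map $M:\mathcal V\to\R^m$. A complex-valued functional therefore counts twice. Given $b=M(X)$, the recovery program is
\begin{gather}\label{sdp}
\text{minimize }\|Y\|_1\quad\text{subject to }Y\in\mathcal V,\ M(Y)=b.
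\end{gather}
\begin{definition}($r$-exact.)
A measurement $M$ is $r$-exact if every $X\in\mathcal V$ of rank at most $r$ is the unique minimizer of \eqref{sdp} for $b=M(X)$. The least $m$ for which an $r$-exact $m$-measurement exists is denoted by $m_\F(N,n,r)$ for $\mathcal V=\F^{N\times n}$ and by $m_H(n,r)$ for $\mathcal V=H(n)$.
\end{definition}
\begin{remark}
Let $L\subseteq\mathcal V$ be the orthogonal complement of $\Ker(M)$. Then $\dim L\le m$ and $M(P_LX)=M(X)$. Hence $M$ is not $r$-exact if some $X$ of rank at most $r$ satisfies
\begin{align}\label{fail}
\|P_LX\|_1<\|X\|_1.
\end{align}
\end{remark}
The following null space property is well known \cite{rxh,oh}.
\begin{proposition}\label{nsp}
A measurement $M$ is $r$-exact if and only if $\sum_{i\le r}\sigma_i(Z)<\sum_{i>r}\sigma_i(Z)$ for every nonzero $Z\in\Ker(M)$.
\end{proposition}
\begin{proof}
Sufficiency follows from Mirsky's inequality $\|X+Z\|_1\ge\sum_i|\sigma_i(X)-\sigma_i(Z)|$ \cite{bhatia}. For necessity, let $Z_r\in\mathcal V$ be obtained by keeping the $r$ largest terms of a singular value decomposition of $Z$ (a spectral decomposition if $\mathcal V=H(n)$), and use $M(Z_r)=M(Z_r-Z)$.
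\end{proof}
No other symmetric convex objective does better than the trace norm; see \cite{tgv} for related optimality statements. Call $f:\mathcal V\to\R\cup\{\infty\}$ \emph{invariant} if $f(UXV^*)=f(X)$ for all unitary matrices $U,V$ over $\F$. For $\mathcal V=H(n)$ we only require this for $U=V$. The program used in \cite{kech} has an invariant convex objective, namely the trace on positive semidefinite matrices and $\infty$ elsewhere.
\begin{proposition}\label{invariant}
Let $f$ be convex and invariant. Suppose that every $X\in\mathcal V$ of rank at most $r$ is the unique minimizer of $f$ on $\{Y:M(Y)=M(X)\}$. If $\mathcal V=\F^{N\times n}$, then $M$ is $r$-exact. If $\mathcal V=H(n)$, then $X\mapsto(M(X),\tr X)$ is $r$-exact.
\end{proposition}
\begin{proof}
Otherwise some nonzero $Z\in\Ker(M)$ violates the inequality of Proposition \ref{nsp}, with $\tr Z=0$ in the Hermitian case. Let $S$ be the partial isometry in the polar decomposition of $Z_r$, let $t:=\|Z\|$ and $X:=tS$. It suffices to show that $X-Z$ lies in the convex hull of the orbit of $X$, because then $f(X-Z)\le f(X)$.

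The singular values of $X-Z$ are at most $t$ and their sum is at most $\|X\|_1$. So they are weakly majorized by those of $X$, which settles the case $\mathcal V=\F^{N\times n}$.

In the Hermitian case let $a_\pm$ and $c_\pm$ be the traces of the positive and negative parts of $Z_r$ and of $Z-Z_r$. From $a_++c_+=a_-+c_-$ and $a_++a_-\ge c_++c_-$ we get $a_+\ge c_-$. Thus $\|X-Z\|\le t$, $\tr(X-Z)=\tr X$ and $\tr(X-Z)_+=\tr X_+-a_++c_-\le\tr X_+$. As $X$ has eigenvalues in $\{t,0,-t\}$, they majorize those of $X-Z$.
\end{proof}

\section{Recovery of All Low-Rank Matrices}\label{sec:all}
For $y\in[0,1]$ let
\begin{align*}
\kappa(y):=\frac2\pi\int_0^1\sqrt{\frac{(1-\varphi)(1-y\varphi)}{\varphi}}\,\mathrm d\varphi .
\end{align*}
This function is continuous and decreases from $\kappa(0)=1$ to $\kappa(1)=8/(3\pi)$. It is the mean singular value under the Marchenko--Pastur law with aspect ratio $y$.
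\begin{theorem}\label{thm1}
For every $\epsilon>0$ there is a $C$ such that, whenever $C\le r\le n/C$,
\begin{align*}
(1-\epsilon)\Big(1+\frac1{\kappa(n/N)}\Big)^2d\,rN\ \le\ m_\F(N,n,r)\ \le\ (4+\epsilon)\,d\,r\big(\sqrt N+\sqrt n\big)^2
\end{align*}
and
\begin{align*}
m_H(n,r)\ \ge\ (1-\epsilon)\Big(1+\frac{3\pi}8\Big)^2rn .
\end{align*}
\end{theorem}
The upper bound is the known one for Gaussian measurements. The proof is given in Section \ref{sec:app}.
\begin{remark}
Injectivity is achieved with fewer than $2dr(N+n)$ outcomes. With $y=n/N$, the quotient of the lower bound and this number is, up to $\epsilon$, equal to $(1+1/\kappa(y))^2/(2+2y)$. Since $|\kappa'|\le2/(3\pi)$, its logarithmic derivative is at most $0.28-1/(1+y)<0$. So the quotient decreases from $2$ at $y=0$ to $1.186\ldots$ at $y=1$.
\end{remark}
For unbalanced matrices the two bounds meet.
\begin{corollary}(Optimal number of measurements.)
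If $r\to\infty$, $r/n\to0$ and $n/N\to0$, then $m_\F(N,n,r)=(4+o(1))\,d\,rN$.
\end{corollary}
Proposition \ref{invariant} extends the lower bounds to other programs.
\begin{corollary}(Invariant convex programs.)
The lower bounds of Theorem \ref{thm1} hold for every measurement from which some invariant convex objective recovers all matrices in $\mathcal V$ of rank at most $r$.
\end{corollary}
\begin{remark}
Every nonzero element in the kernel of the rank-$r$ measurements of \cite{kech} has rank at least $2r+2$. These measurements therefore distinguish all Hermitian matrices of rank at most $r$, and an invariant convex program recovers the positive ones. For $C\le r\le n/C$ and a suitable absolute constant $C$, no invariant convex program recovers all of them.
\end{remark}
For unbalanced matrices the gap appears already at small rank. For $x>0$ let $J_r(x)$ be the symmetric tridiagonal $r\times r$ matrix with
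\begin{align}\label{jacobi}
J_r(x)_{jj}=x+\frac{j-1}r,\qquad J_r(x)_{j,j+1}=\sqrt{\frac{xj}r},
\end{align}
where indices start at $1$. Let $\Lambda_r(x)$ be its largest eigenvalue and $\xi_r:=r\Lambda_r(1)$. Equivalently, $\xi_r$ is the largest zero of the Charlier polynomial of degree $r$ with parameter $r$.
\begin{theorem}\label{thm2}
For fixed $r$ and $n\to\infty$ we have $m_\F(N,n,r)\ge(\xi_r-o(1))\,dN$, uniformly in $N\ge n$.
\end{theorem}
\begin{remark}
One has $\xi_3=7.30\ldots$, and the lower right $2\times2$ block of $J_r(1)$ gives $\xi_r\ge3r-2$. So for $N\ge5n$ and large $n$, trace norm minimization misses the injectivity threshold by a constant factor at every rank $r\ge3$.
\end{remark}

\section{Recovery of a Random Low-Rank Matrix}\label{sec:random}
One might hope that the loss is caused by a few exceptional matrices. Let $X=V_0SU_0^*$, where $V_0\in\F^{N\times r}$ and $U_0\in\F^{n\times r}$ are independent uniformly distributed isometries and $S$ is a fixed positive definite diagonal matrix. Generic measurements with $dr(N+n-r)+1$ outcomes determine $X$ almost surely among the matrices of rank at most $r$ \cite{enp}. Trace norm minimization again needs more.
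\begin{theorem}\label{thm3}
Fix $\epsilon>0$ and let $r\to\infty$, $r/n\to0$. For any $m$-measurements, chosen independently of $X$, with
\begin{align*}
m\le(1-\epsilon)\Big(1+\frac1{\kappa(n/N)^2}\Big)d\,rN,
\end{align*}
the probability that $X$ is a minimizer of \eqref{sdp} for $b=M(X)$ tends to $0$.
\end{theorem}
\begin{remark}
Gaussian measurements recover $X$ with probability tending to $1$ once $m\ge(1+\epsilon)dr\big(N+n+(\sqrt N+\sqrt n)^2\big)$; see \cite{oh} and the proof of Proposition 3.11 in \cite{crpw}. For $n/N\to0$ both thresholds are $(2+o(1))drN$. In this regime no measurement improves on the Gaussian phase transition.
\end{remark}

\section{Technical Appendix}\label{sec:app}
We use the following standard facts \cite{blm,bs}. A standard Gaussian vector $g$ satisfies the Poincar\'e inequality $\operatorname{Var}F(g)\le\E\|\nabla F(g)\|_2^2$. A centered Gaussian vector $g$ with covariance $\Sigma$ satisfies $\operatorname{Var}\langle g,Bg\rangle\le2\|\Sigma\|^2\|B\|_2^2$. If $U$ is a $q\times r$ matrix with independent standard Gaussian entries and $r/q\to0$, then $\|q^{-1}U^*U-\id\|\to0$ in probability.

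\subsection{A Low-Rank Matrix with Small Projection}\label{sec:A}
Fix $\rho>0$. In this subsection we consider a sequence of triples $(N,n,r)$ and of real subspaces $L\subseteq\F^{N\times n}$ with
\begin{align}\label{seq}
r/n\to0,\qquad\dim L\le\rho\,d\,rN,
\end{align}
where $r$ is either constant or tends to infinity. In the first case we put $\Lambda:=\Lambda_r$, and in the second $\Lambda(x):=(1+\sqrt x)^2$. The symbols $\mathcal O$ and $o$ refer to this sequence and may depend on parameters that are fixed along it. Our goal is the following result.
\begin{proposition}\label{key}
Let $x_*>0$ satisfy $\rho<\Lambda(x_*)$. Along a subsequence there are Gaussian matrices $X\in\F^{N\times n}$ of rank at most $r$ such that
\begin{enumerate}
\item $\E\|X\|_1\ge(1-o(1))r$, and $\E\|X+X^*\|_1\ge(2-o(1))r$ if $N=n$,
\item $\E\|P_LX\|_2^2\le x_*r^2/n$ and $\|\Cov(P_LX)\|=\mathcal O\big(r/(nN)\big)$.
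\end{enumerate}
\end{proposition}
We identify $\F^{N\times n}$ with the real tensor product $\F^N\otimes\R^n$ through $v\otimes u=vu^t$. The first lemma discards the few directions in which $L$ is unusually heavy. Partial traces are labelled by the factor that is traced out.
\begin{lemma}\label{trim}
Fix $\tau\in(0,1)$ and let $\rho':=\rho/(1-\tau)$. There are real subspaces $W\subseteq\F^N$ and $E\subseteq\R^n$, of dimensions $p\ge(1-\tau)dN$ and $q\ge(1-\tau)n$, and an operator $0\le Q\le\id$ on $W\otimes E$ such that
\begin{enumerate}
\item $\|P_LX\|_2^2\le\langle X,QX\rangle$ for all $X\in W\otimes E$,
\item $\tr Q\le\rho'rp$ and $\tr(Q-Q^2)\le\tau\rho'rp$,
\item $\|\tr_EQ\|=\mathcal O(r)$ and $\|\tr_WQ\|=o(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both partial traces of $P_L$ have trace $\dim L$. Let $W$ be spanned by the eigenvectors of $\tr_{\R^n}P_L$ with eigenvalue at most $\rho r/\tau$. Let $E$ be spanned by the eigenvectors of $\tr_{\F^N}P_L$ with eigenvalue at most $\rho drN/(\tau n)$. Markov's inequality gives the bounds on $p$ and $q$.

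Let $Q_0$ be the compression of $P_L$ to $W\otimes E$. Its rank is at most $\dim L\le\rho'rp$, and its partial traces are bounded by the two thresholds above. Obtain $Q$ from $Q_0$ by replacing every eigenvalue in $[\tau,1]$ by $1$. The bound on the rank gives the second claim. The other two follow from $Q_0\le Q\le Q_0/\tau$ and $r/n\to0$.
\end{proof}
Let $u_1,\dots,u_r$ be independent standard Gaussian vectors in $E$, and let $U$ be the $n\times r$ matrix with these columns. For $u\in E$ and $j\le r$ define
\begin{align*}
T_u&:W\to W\otimes E,&T_uv&:=r^{-1/2}Q^{1/2}(v\otimes u),\\
G_j&:W^j\to W\otimes E,&G_j(v_1,\dots,v_j)&:=\textstyle\sum_{i\le j}T_{u_i}v_i .
\end{align*}
Put $A_j:=G_j^tG_j$ and $A:=A_r$, and let $e_i:W\to W^j$ be the inclusion of the $i$-th summand. We regard $V\in W^r$ as an $N\times r$ matrix. Then
\begin{align}\label{basic}
\E\,T_{u_i}T_{u_i}^t=Q/r,\qquad\|P_L(VU^t)\|_2^2\le r\langle V,AV\rangle .
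\end{align}
The next lemma is the core of the argument. It shows that a positive fraction of the eigenvalues of $A$ is small, regardless of $L$.
\begin{lemma}\label{density}
Fix $0<x<x_0$, let $\gamma:=x_0-x$ and assume $\rho'':=\rho'(1+\tau/\gamma)<\Lambda(x)$. Let $\mathcal N$ be the number of eigenvalues of $A$ below $x_0$. Then $\liminf\E\mathcal N/(rp)>0$.
\end{lemma}
\begin{proof}
Suppose that $\E\mathcal N=o(rp)$ along a subsequence. Let $g(\lambda):=1/(\max(\lambda,x_0)-x)$ and
\begin{align*}
R_j:=g(A_j),\qquad\Delta_j:=\id-(A_j-x)R_j=\gamma^{-1}(x_0-A_j)_+ .
\end{align*}
On $[0,\infty)$ we have $0\le g\le1/\gamma$ and $\lambda g(\lambda)\le x_0/\gamma$. Since $A_j$ is a compression of $A$, the operator $\Delta_j$ has rank at most $\mathcal N$. Its norm is at most $x_0/\gamma$.

If $r$ is constant we consider all $j\in\{1,\dots,r\}$. If $r\to\infty$ we consider the last $k$ indices, for an arbitrary fixed $k$. In both cases $r/j=\mathcal O(1)$. With $T:=T_{u_j}$ and $C:=G_{j-1}^tT$ we have
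\begin{align*}
A_j=\begin{pmatrix}A_{j-1}&C\\C^t&T^tT\end{pmatrix}.
\end{align*}
Define symmetric operators on $W$ and their mean eigenvalues by
\begin{gather*}
H_j:=T^tT-x-C^tR_{j-1}C,\qquad B_j:=e_j^tR_je_j\ge0,\\
h_j:=\frac{\E\tr H_j}p,\qquad s_j:=\frac{\E\tr B_j}p=\frac{\E\tr R_j}{jp}.
\end{gather*}
The last equality holds because the $u_i$ are exchangeable. Terms with index $0$ are zero.

\textbf{Step 1.} We bound $h_j$ from above. Averaging first over $u_j$ and using \eqref{basic} gives
\begin{align*}
\E\tr H_j=\frac{\tr Q}r-xp-\frac1r\,\E\tr\big(R_{j-1}G_{j-1}^tQG_{j-1}\big).
\end{align*}
Here $G_{j-1}^tQG_{j-1}=A_{j-1}-G_{j-1}^t(\id-Q)G_{j-1}$. The subtracted operator is positive, and its expected trace is $\frac{j-1}r\tr(Q-Q^2)\le\tau\rho'rp$. Moreover $R_{j-1}A_{j-1}=\id-\Delta_{j-1}+xR_{j-1}$. Therefore
\begin{align}\label{upper}
h_j\le\rho''-x-\frac{j-1}r\,(1+xs_{j-1})+o(1).
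\end{align}

\textbf{Step 2.} We show that $B_j$ is an approximate inverse of $H_j$. Let $\Gamma:=\binom{-R_{j-1}C}{\id}:W\to W^j$. Then $(A_j-x)\Gamma=\binom{\Delta_{j-1}C}{H_j}$. Applying $e_j^tR_j$ to both sides yields
\begin{align*}
\id-e_j^t\Delta_j\Gamma=B_jH_j+e_j^tR_j\binom{\Delta_{j-1}C}0,
\end{align*}
and hence
\begin{align*}
\|B_jH_j-\id\|_1\le\|\Delta_je_j\|_2\|\Gamma\|_2+\gamma^{-1}\sqrt p\,\|\Delta_{j-1}C\|_2 .
\end{align*}
By exchangeability, $\E\|\Delta_je_j\|_2^2=\E\tr(\Delta_j^2)/j=o(p)$. By \eqref{basic} and $Q\le\id$, every bounded real function $\psi$ satisfies
\begin{align*}
\E\|\psi(A_{j-1})C\|_2^2\le\frac1r\,\E\tr\big(\psi(A_{j-1})^2A_{j-1}\big).
\end{align*}
So $\E\|\Gamma\|_2^2=\mathcal O(p)$ and $\E\|\Delta_{j-1}C\|_2^2=o(p)$. The Cauchy--Schwarz inequality now gives
\begin{align}\label{inverse}
\E\|B_jH_j-\id\|_1=o(p).
\end{align}

\textbf{Step 3.} We bound $h_j$ from below. Write $Q$ as a $q\times q$ matrix of blocks $Q_{il}$ acting on $W$. By Wick's formula and Lemma \ref{trim},
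\begin{align*}
r^2\,\E\|T^tT\|_2^2=\|\tr_EQ\|_2^2+\sum_{i,l}\langle Q_{il},Q_{il}+Q_{li}\rangle\le\|\tr_EQ\|_2^2+2\tr Q=\mathcal O(r^2p).
\end{align*}
Since $H_j=T^t(\id-G_{j-1}R_{j-1}G_{j-1}^t)T-x$ and $\|G_{j-1}R_{j-1}G_{j-1}^t\|\le x_0/\gamma$, it follows that $\E\|H_j\|_2^2=\mathcal O(p)$.

Pick $v$ uniformly from an orthonormal eigenbasis of $H_j$. Let $\lambda$ be its eigenvalue and $\beta:=\langle v,B_jv\rangle\ge0$. Then $\E\lambda=h_j$, $\E\beta=s_j$ and $\E\lambda^2=\mathcal O(1)$, and \eqref{inverse} gives $\E|\lambda\beta-1|=o(1)$. Fix $\delta\in(0,1)$. On the event $\lambda\beta\ge1-\delta$ both factors are positive, so $a^2\lambda+b^2\beta\ge2|ab|\sqrt{1-\delta}$ for all real $a,b$. The complementary event has probability $o(1)$ and thus contributes $o(1)$ to $\E|\lambda|$. As $\delta$ is arbitrary,
\begin{align}\label{lower}
a^2h_j+b^2s_j\ge2ab-o(1)
\end{align}
uniformly for bounded $a,b$.

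\textbf{Step 4.} Let $c\in\R^r$ be a unit vector supported on the indices under consideration, and put $c_{r+1}:=0$. Multiply \eqref{upper} by $c_j^2$ and sum over $j$. Then apply \eqref{lower} with $a=c_j$ and $b=c_{j+1}\sqrt{xj/r}$, and drop the one nonnegative term that may be left over at the smallest index. This gives
\begin{align*}
\rho''+o(1)\ge\sum_jc_j^2\Big(x+\frac{j-1}r\Big)+2\sum_jc_jc_{j+1}\sqrt{\frac{xj}r}=\langle c,J_r(x)c\rangle .
\end{align*}
If $r$ is constant, we conclude that $\rho''\ge\Lambda_r(x)$. If $r\to\infty$, we take $c_j=k^{-1/2}$ on the last $k$ indices and obtain $\rho''\ge1+x+2(1-1/k)\sqrt x$ for every $k$. Both conclusions contradict $\rho''<\Lambda(x)$.
\end{proof}
A vector $V$ with small $\langle V,AV\rangle$ is useful only if its trace norm is close to the largest possible value $\sqrt r\,\|V\|_2$. The following lemma provides this.
\begin{lemma}\label{flat}
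Fix $a\in\R$ and $\theta>0$, and let $f(\lambda):=((\lambda-a)^2+\theta^2)^{-1}$. Given $U$, let $V\in W^r$ be centered Gaussian with covariance $f(A)$, and let $\Omega:=\E[V^*V\,|\,U]\in\F^{r\times r}$. Then
\begin{align*}
\E\Big\|\Omega-\frac{\tr\Omega}r\,\id\Big\|_2^2=o(rp^2).
\end{align*}
\end{lemma}
\begin{proof}
We may assume $r\ge2$. The real and the imaginary part of $\Omega_{12}$ have the form $F=\tr(Ke_2^tf(A)e_1)$ with a fixed contraction $K$ on $W$. Such an $F$ is odd in $u_1$, so its average over $u_1$ vanishes.

Let $R:=(A-a-i\theta)^{-1}$, so that $f(A)=\theta^{-1}\operatorname{Im}R$. Both $\|R\|$ and $\|G_rR\|$ are $\mathcal O(1)$. The derivative of $R$ with respect to $u_1$ in a unit direction $w\in E$ is
\begin{align*}
-R\big(e_1T_w^tG_r+G_r^tT_we_1^t\big)R .
\end{align*}
The corresponding derivative of $F$ is therefore $\mathcal O(\sqrt p\,\|T_w\|_2)$. By Lemma \ref{trim}, $\|T_w\|_2^2=\langle w,(\tr_WQ)w\rangle/r=o(p/r)$ uniformly in $w$. The Poincar\'e inequality in the variable $u_1$ gives $\E|\Omega_{12}|^2=o(p^2/r)$.

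Replacing $U$ by $UO$ with $O$ orthogonal preserves the law of $U$ and replaces $\Omega$ by $O^t\Omega O$. Hence for $i\ne j$ the entry $\Omega_{ij}$ has the law of $\Omega_{12}$, and $\Omega_{ii}-\Omega_{jj}$ has the law of $2\operatorname{Re}\Omega_{12}$. Summing over all entries proves the claim.
\end{proof}
\begin{proof}[Proof of Proposition \ref{key}]
By continuity of $\Lambda$ we can choose $0<x<x_0<x_1<x_*$ with $\rho<\Lambda(x)$. Choose $\tau$ so small that Lemma \ref{density} applies and $x_1/(1-\tau)\le x_*$. Then $\E\mathcal N\ge\eta rp$ eventually, for some $\eta>0$.

\textbf{Step 1.} We choose $U$. Split $[0,x_0]$ into $k$ intervals of length $\theta=x_0/k$. Along a subsequence, one of them, say $[a,a+\theta]$, contains at least $\eta rp/k$ eigenvalues of $A$ in expectation. With $f$ as in Lemma \ref{flat} we get
\begin{align*}
I:=\frac{\E\tr f(A)}{rp}\ge\frac{\eta k}{2x_0^2}.
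\end{align*}
Let $\zeta:=\tr\big((x_1-A)f(A)\big)/(rp)$. Since $|\lambda-a|f(\lambda)\le\sqrt{f(\lambda)}$, we have $\E\zeta\ge(x_1-x_0)I-\sqrt I$. We fix $k$ large enough for this to be at least $1$. As $\zeta\le x_1/\theta^2$, the event $\zeta\ge1/2$ has probability at least $\theta^2/(2x_1)$. On this event
\begin{align}\label{good}
\tr\big(Af(A)\big)\le x_1\tr f(A),\qquad\tr\Omega=\tr f(A)\ge\frac{rp}{2x_1}.
\end{align}
Let $\hat U:=U/\sqrt q$. With probability tending to $1$ we have $\|\hat U^t\hat U-\id\|=o(1)$ and, by Lemma \ref{flat}, $\|\Omega-r^{-1}(\tr\Omega)\id\|_2^2=o(rp^2)$. We fix a $U$ with these two properties that also satisfies \eqref{good}.

\textbf{Step 2.} Let $V\in W^r$ be centered Gaussian with covariance $\Sigma:=rf(A)/\tr f(A)$, and put $X:=V\hat U^t$. The functions $f(\lambda)$ and $\lambda f(\lambda)$ are bounded, so $\|\Sigma\|$ and $\|A\Sigma\|$ are $\mathcal O(1/p)$. From \eqref{basic} and \eqref{good} we obtain
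\begin{align*}
\E\|P_LX\|_2^2\le\frac rq\tr(A\Sigma)\le\frac{x_1r^2}q\le\frac{x_*r^2}n,\qquad\|\Cov(P_LX)\|\le\frac rq\|A\Sigma\|=\mathcal O\Big(\frac r{nN}\Big).
\end{align*}
This is the second claim.

\textbf{Step 3.} We have $\E V^*V=r\Omega/\tr\Omega$, so $\|\E V^*V-\id\|_2^2=o(r)$. Each entry of $V^*V$ has variance $\mathcal O(p\|\Sigma\|^2)=\mathcal O(1/p)$. As $r/p\to0$, it follows that $\E\|V^*V-\id\|_2^2=o(r)$. Applying $\sigma\ge1-|\sigma^2-1|$ to the singular values of $V$ gives
\begin{align*}
\E\|X\|_1\ge\sigma_r(\hat U)\,\E\|V\|_1\ge\sigma_r(\hat U)\big(r-\sqrt r\,\E\|V^*V-\id\|_2\big)=(1-o(1))r .
\end{align*}
Finally let $N=n$, and let $P$ be the orthogonal projection of $\F^n$ onto the span of the columns of $U$. Since $XP=X$, the off-diagonal blocks of $X+X^*$ with respect to $P$ are $(\id-P)X$ and its adjoint. Deleting the diagonal blocks does not increase the trace norm, so
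\begin{align*}
\|X+X^*\|_1\ge2\|(\id-P)X\|_1\ge2\|X\|_1-2\sqrt r\,\|\hat U\|\,\|PV\|_2 .
\end{align*}
Since $\E\|PV\|_2^2\le dr^2\|\Sigma\|=o(r)$, the first claim follows.
\end{proof}

\subsection{The Trace Norm of a Gaussian Matrix}
The bound $\|Y\|_1\le\sqrt n\,\|Y\|_2$ is attained only if all singular values agree. A Gaussian matrix whose variance is spread over many more than $N$ directions does no better in this respect than one with independent identically distributed entries.
\begin{lemma}\label{tail}
There is a function $\omega$ with $\omega(\nu)\to0$ as $\nu\to0$ and the following property. If a Gaussian matrix $Y\in\F^{N\times n}$ satisfies $\E\|Y\|_2^2\le w$ and $\|\Cov(Y)\|\le\nu w/N$, then
\begin{align*}
\E\|Y\|_1\le\big(\kappa(n/N)+\omega(\nu)\big)\sqrt{nw}.
\end{align*}
\end{lemma}
\begin{proof}
By scaling we may take $w=n$. Let $y:=n/N$. For $s>0$ put
\begin{align*}
\varphi(s):=\frac1n\,\E\sum_{i=1}^n\frac{\sigma_i(Y)^2}{\sigma_i(Y)^2+s^2}\le\min(1,s^{-2}),
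\end{align*}
and let $\varphi_0(s)$ be the solution in $(0,1)$ of $s^2\varphi_0=(1-\varphi_0)(1-y\varphi_0)$. Then
\begin{align*}
\E\|Y\|_1=\frac{2n}\pi\int_0^\infty\varphi(s)\,\mathrm ds,\qquad\kappa(y)=\frac2\pi\int_0^\infty\varphi_0(s)\,\mathrm ds,
\end{align*}
the latter by integrating the inverse function of $\varphi_0$. By dominated convergence it suffices to prove
\begin{align}\label{compare}
\varphi(s)\le\varphi_0(s)+16\nu(1+s^2)s^{-5}.
\end{align}

\textbf{Step 1.} Write $\tilde Y:=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)=\sum_kg_kB_k$, with independent standard real Gaussians $g_k$ and pairwise orthogonal Hermitian matrices $B_k$. Then $\|B_k\|_2^2\le2\nu y$ and $\sum_k\|B_k\|_2^2\le2n$. The linear map $\Phi(Z):=\sum_kB_kZB_k$ has squared Hilbert--Schmidt norm $\sum_k\|B_k\|_2^4\le4\nu yn$.

Let $K:=(\id-i\tilde Y/s)^{-1}$. Then $\|K\|\le1$ and $\partial K/\partial g_k=(i/s)KB_kK$. Since $\tilde Y$ and $-\tilde Y$ have the same law, $D:=\E K=\E(\id+\tilde Y^2/s^2)^{-1}$. This matrix is block diagonal and $0<D\le\id$. Gaussian integration by parts in $K=\id+(i/s)\tilde YK$ gives
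\begin{align}\label{dyson}
\id-D=s^{-2}\Phi(D)D+\Delta,\qquad\Delta:=s^{-2}\,\E\big[\Phi(K-D)K\big].
\end{align}
The map $Z\mapsto KZK$ is a contraction for the Frobenius norm and the $B_k$ are orthogonal. So the Poincar\'e inequality yields
\begin{align*}
\|\Delta\|_2^2\le s^{-6}\,\E\sum_k\|\Phi(KB_kK)\|_2^2\le s^{-6}\cdot2\nu y\cdot4\nu yn .
\end{align*}
Hence $\|\Delta\|_1\le\sqrt{2N}\,\|\Delta\|_2\le4\nu ns^{-3}$.

\textbf{Step 2.} Choose orthonormal bases that diagonalize the two blocks of $D$, with eigenvalues $a_1,\dots,a_N$ and $b_1,\dots,b_n$. Note that $\sum_i(1-a_i)=\sum_j(1-b_j)=n\varphi$. In these bases let $t_{ij}:=s^{-2}a_ib_j\,\E|Y_{ij}|^2$. The diagonal entries of \eqref{dyson} read
\begin{align*}
\sum_jt_{ij}=1-a_i-\Delta_{ii},\qquad\sum_it_{ij}=1-b_j-\Delta_{N+j,N+j}.
\end{align*}
Let $\alpha:=1-y\varphi_0$ and $\beta:=1-\varphi_0$. Then $\alpha\beta=s^2\varphi_0$ and $\alpha\ge\beta\ge s^2/(1+s^2)$. The inequality of arithmetic and geometric means gives
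\begin{align*}
\frac{\alpha\beta}{a_ib_j}\ge3-\frac{a_i}\alpha-\frac{b_j}\beta .
\end{align*}
We multiply by $t_{ij}$, sum over $i$ and $j$, and use $\E\|Y\|_2^2\le n$. The result is
\begin{align*}
n\varphi_0\ge3n\varphi-\frac1\alpha\sum_ia_i(1-a_i)-\frac1\beta\sum_jb_j(1-b_j)-\frac4\beta\|\Delta\|_1 .
\end{align*}
To prove \eqref{compare} we may assume $\varphi\ge\varphi_0$. By concavity, $\sum_ia_i(1-a_i)\le n\varphi(1-y\varphi)\le n\varphi\alpha$, and in the same way $\sum_jb_j(1-b_j)\le n\varphi\beta$. Thus $n\varphi_0\ge n\varphi-4\|\Delta\|_1/\beta$, and \eqref{compare} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1} and Theorem \ref{thm2}}
In each proof, $L$ is the orthogonal complement of the kernel of the measurement in $\mathcal V$.
\begin{proof}[Proof of Theorem \ref{thm2}]
If the claim fails, there is a sequence of $r$-exact measurements satisfying \eqref{seq} with $\rho<\Lambda_r(1)$. Choose $x_*<1$ with $\rho<\Lambda_r(x_*)$. The matrices of Proposition \ref{key} eventually satisfy
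\begin{align*}
\E\|P_LX\|_1\le\big(n\,\E\|P_LX\|_2^2\big)^{1/2}\le\sqrt{x_*}\,r<\E\|X\|_1 .
\end{align*}
So some realization of $X$ satisfies \eqref{fail}, a contradiction.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm1}]
\textbf{Step 1.} Suppose that the lower bound on $m_\F$ fails for some $\epsilon$ and every $C$. Passing to a subsequence, we obtain $r$-exact measurements with $r\to\infty$ and $n/N\to y$ that satisfy \eqref{seq} for some $\rho<(1+1/\kappa(y))^2$. Choose $x_*<\kappa(y)^{-2}$ with $\rho<(1+\sqrt{x_*})^2$, and take $X$ from Proposition \ref{key}. Lemma \ref{tail} applies to $P_LX$ with $w=x_*r^2/n$ and $\nu=\mathcal O(1/r)$. Hence
\begin{align}\label{final}
\E\|P_LX\|_1\le\big(\kappa(y)\sqrt{x_*}+o(1)\big)r .
\end{align}
Eventually this is smaller than $\E\|X\|_1$, and again some realization satisfies \eqref{fail}.

\textbf{Step 2.} Suppose that the bound on $m_H$ fails, and let $r':=\lfloor r/2\rfloor$. We obtain $r$-exact measurements on $H(n)$ with $r\to\infty$, $r/n\to0$ and $\dim L\le\rho\cdot2r'n$, for some $\rho<(1+1/\kappa(1))^2$. Regard $L$ as a real subspace of $\CC^{n\times n}$. Step 1, with $d=2$, $N=n$ and rank $r'$, provides $X$ satisfying \eqref{final} with $r'$ in place of $r$. The matrix $X+X^*$ is Hermitian and has rank at most $r$. Since $L\subseteq H(n)$, we have $P_L(X+X^*)=2P_LX$. By Proposition \ref{key}, eventually $\E\|P_L(X+X^*)\|_1<\E\|X+X^*\|_1$, a contradiction.

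\textbf{Step 3.} For completeness we recall the proof of the upper bound. Let $\mathcal S$ be the set of all $Z$ with $\|Z\|_2=1$ that violate the inequality of Proposition \ref{nsp}. These satisfy $\|Z\|_1\le2\sqrt r$. If $G$ is a standard Gaussian vector in $\F^{N\times n}$, then $\E\|G\|\le(1+o(1))\sqrt d\,(\sqrt N+\sqrt n)$ as $n\to\infty$; see \cite{gordon} for $\F=\R$ and \cite{ht03} for $\F=\CC$. Therefore
\begin{align*}
\ell:=\E\sup_{Z\in\mathcal S}\langle G,Z\rangle\le(2+o(1))\sqrt{dr}\,(\sqrt N+\sqrt n).
\end{align*}
By Gordon's inequality \cite{gordon}, a standard Gaussian $m$-measurement satisfies $\E\min_{Z\in\mathcal S}\|M(Z)\|_2\ge\sqrt{m-1}-\ell$. So an $r$-exact $m$-measurement exists as soon as $m>\ell^2+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
By passing to subsequences we may assume that $n/N\to y$ and $m\le\rho\,drN$, with $\rho<1+\kappa^{-2}$ and $\kappa:=\kappa(y)$. Let $p:=dN$. Let $U\in\F^{n\times r}$ and $V\in\F^{N\times r}$ be independent, with independent $\F$-Gaussian entries normalized by $\E|U_{ij}|^2=1$ and $\E|V_{ij}|^2=1/N$. We realize $U_0$ and $V_0$ as their polar factors, and put $\hat U:=U/\sqrt n$. Define $G_j$ and $A_j$ as in Subsection \ref{sec:A}, but now with $W=\F^N$ and $T_uv:=r^{-1/2}P_L(vu^*)$. Then $\E\,T_{u_i}T_{u_i}^t=P_L/r$ and $\|P_L(B\hat U^*)\|_2^2=\frac rn\langle B,AB\rangle$ for all $B\in\F^{N\times r}$.

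\textbf{Step 1.} Choose $c,t>0$ so small that
\begin{align}\label{choice}
\frac1{\kappa^2+c}>\rho-1+t(1+\kappa^2+c).
\end{align}
Let $R_j:=(A_j+t)^{-1}$, $s_j:=\E\tr R_j/(jp)$ and $s:=s_r\le1/t$. The compression of $R_r$ to $W^{r-1}$ dominates $R_{r-1}$, so $s_{r-1}\le s$. The last diagonal block of $R_r$ is the inverse of the Schur complement $H:=T^tT+t-C^tR_{r-1}C$, where $T=T_{u_r}$ and $C=G_{r-1}^tT$. Jensen's inequality and averaging over $u_r$ give
\begin{align*}
\frac1s\le\frac{\E\tr H}p=\frac{\dim L}{rp}+t-\frac{r-1}r(1-ts_{r-1})\le\rho-1+t(1+s)+\frac1r .
\end{align*}
By \eqref{choice}, eventually $s>\kappa^2+c$. By interlacing, resampling one column of $U$ changes $\tr R_r$ by at most $2p/t$. The Efron--Stein inequality \cite{blm} therefore shows that $\tr R_r/(rp)-s\to0$ in probability.

\textbf{Step 2.} Let $B:=R_rV$ and $Y:=P_L(B\hat U^*)$. Given $U$, the matrix $Y$ is Gaussian with
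\begin{align*}
\E\big[\|Y\|_2^2\,\big|\,U\big]\le\frac r{np}\tr R_r,\qquad\|\Cov(Y\,|\,U)\|\le\frac r{npt}.
\end{align*}
By the Poincar\'e inequality, the conditional variance of $\|Y\|_1$ is at most $r/(pt)$. Together with Lemma \ref{tail} this gives, with probability tending to $1$,
\begin{align*}
\|Y\|_1\le(\kappa\sqrt s+o(1))r,\qquad\langle B,V\rangle=(s+o(1))r .
\end{align*}
Let $B':=B\hat U^*U_0$. In probability we have $\|\hat U^*U_0-\id\|=o(1)$, $\|V-V_0\|_2=o(\sqrt r)$ and $\|B\|_2=\mathcal O(\sqrt r)$. Hence also $\langle B',V_0\rangle=(s+o(1))r$. Since $s>\kappa^2+c$, we conclude that $\langle B',V_0\rangle>\|Y\|_1$ with probability tending to $1$.

The matrices $X_\delta:=X-\delta B\hat U^*+\delta Y$ satisfy $M(X_\delta)=M(X)$. The trace norm on $\F^{N\times r}$ is differentiable at the full-rank matrix $V_0S$, with gradient $V_0$. So for each realization, as $\delta\downarrow0$,
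\begin{align*}
\|X_\delta\|_1\le\|V_0S-\delta B'\|_1+\delta\|Y\|_1=\|X\|_1-\delta\big(\langle B',V_0\rangle-\|Y\|_1\big)+o(\delta).
\end{align*}
Thus $X$ is not a minimizer whenever $\langle B',V_0\rangle>\|Y\|_1$.
\end{proof}

\end{document}
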